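# Recovering the Census Regression Tree From Complex Sample Data

Claude

*Autonomous unpublished manuscript*

Users of a regression tree built from a survey read its splits as statements about the population. Existing consistency results concern only the fitted function, and they assume that the partition is nearly independent of the sample. This article determines when a survey can recover the partition itself. For predictors known on the frame, we give a randomized algorithm whose census version nearly minimizes squared error among trees with $L$ leaves. If $L=o(n^{1/2})$, where $n$ is the sample size, its sample version returns exactly the census tree with probability tending to one. This holds uniformly over finite populations with a bounded second moment, under a condition on first- and second-order inclusion probabilities alone. The threshold is sharp: no algorithm and no sample design can improve it. For trees with up to nearly $n$ leaves, most units still receive their census leaf. The results justify ordinary design-based inference on a partition chosen from the same sample.

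KEY WORDS: Census parameter; Complex sample design; Finite population; Post-selection inference; Recursive partitioning; Replicability.

## 1. INTRODUCTION

Design-based analysis of a survey usually targets the answer that the same analysis would give on a census (Binder 1983). For a regression tree (Morgan and Sonquist 1963; Breiman et al. 1984), that answer is above all a partition: which variables are split, in what order, and where. Partitions are notoriously sensitive to the data (Breiman 1996), so it is not evident that this target can be estimated at all.

Toth and Eltinge (2011) proved that a survey-weighted tree is consistent for a superpopulation regression function when its boxes hold many more than $n^{1/2}$ sampled units. They set aside the question of whether the sample partition approaches the population partition, although their simulation uses the population tree as its benchmark. They listed as open both the theory for a single finite population and the choice of design. Their Condition 4 assumes that conditioning on the partition hardly changes the inclusion probabilities.

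Later work retains assumptions of this kind (McConville and Toth 2019; Dagdoug, Goga, and Haziza 2023) or uses cross-fitting to estimate totals (An et al. 2026). Outside survey sampling, Bakshi et al. (2024) randomized the splits to obtain selective inference.

This article shows when the census partition can be recovered. Some randomization is unavoidable, so the sample and census versions of an algorithm share a random seed. We require the census tree to be within $\varepsilon$ of the best tree with $L$ leaves. Consider the smallest worst-case probability that the sample tree differs from it in any split. We prove that, up to a power of $\log(1/\varepsilon)$, this probability has order

$$\min\{1,\ L/(\varepsilon n^{1/2})\}.$$

The upper bound needs only a variance bound for Horvitz–Thompson totals. The lower bound holds for every design. Thus an average of many more than $n^{1/2}$ sampled units per leaf, the rate that Toth and Eltinge imposed for another purpose, is necessary and sufficient for recovering the census tree.

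The closest earlier results concern replicable learning, where two iid samples and a common seed must give the same output (Impagliazzo et al. 2022; Bun et al. 2023). Hopkins, Impagliazzo, and Ye (2025) showed that, with shared unlabeled data, the sample size needed for classification is quadratic in the Vapnik–Chervonenkis dimension, up to logarithmic factors. A quadratic cost also appears in the work of Hopkins et al. (2024). The exponent $1/2$ is therefore to be expected for iid samples. Those upper bounds rely on exponential concentration, which second-order inclusion probabilities do not provide. We show that trees reach the threshold without it, and with no logarithm of $n$, $N$, or $L$.

Hopkins, Impagliazzo, and Ye (2025) and Zhang (2026a) also replicated individual predictions at linear cost, without shared data, using predictors that need not belong to the model class. Our corresponding result uses the frame, returns a single tree with $L$ leaves, and replicates the leaf itself.

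The main difficulty is that a variance bound applies only to sets of units fixed in advance. Our algorithm fixes the splits of a nearly optimal tree in a balanced order, so that each choice separates the remaining problem into much smaller ones. We compare the sample and census runs along the path taken by the census run. The subproblems on this path do not depend on the sample, and the errors contributed by subproblems of different sizes form a convergent series.

Section 2 defines census and sample trees. Section 3 gives the algorithm and the upper and lower bounds. Section 4 applies the results to inference, and Section 5 discusses their limits. Appendix A proves the lemmas.

## 2. RECURSIVE PARTITIONING OF A FINITE POPULATION

Let $U=\{1,\dots,N\}$ index fixed values $(y_i,\mathbf x_i)$, with $\mathbf x_i\in\mathbb R^d$. No model is assumed. Except in Section 4.1, the *frame* $(\mathbf x_i)_{i\in U}$ is known. Replacing each predictor by its rank, with ties preserved, we take $\mathbf x_i\in\{1,\dots,N\}^d$.

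A *box* $B$ is a pair of corner vectors $\mathbf a\le\mathbf b$ in $\{0,\dots,N\}^d$. It contains the units with $a_l<x_{il}\le b_l$ for all $l$. A *split* on variable $l$ at an integer $c\in[a_l,b_l]$ yields two boxes, obtained by replacing $b_l$ or $a_l$ by $c$. Let $\mathcal Q_L$ be the finite set of trees obtained from the full box by $L-1$ recursive splits. Empty boxes are allowed, so $\mathcal Q_L$ represents all trees with at most $L$ leaves.

For a set of units $G$, or a box identified with its units, put

$$m(G)=\frac{|G|}{N},\qquad t(G)=\frac1N\sum_{i\in G}y_i,\qquad q(G)=\frac1N\sum_{i\in G}y_i^2,$$

and let $\mu_2=q(U)$. Fitted values are trimmed at a level $\gamma$, which has no effect if all $|y_i|\le\gamma$. The mean squared error of a tree $Q$ is

$$R(Q)=\mu_2+\sum_{\text{leaves }B}\psi(B),\qquad \psi(B)=\min_{|w|\le\gamma}\{m(B)w^2-2wt(B)\}.\tag{1}$$

Write $R_L^*=\min_{Q\in\mathcal Q_L}R(Q)$.

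The sample $S$ has inclusion indicators $\delta_i$, inclusion probabilities $\pi_i$ and $\pi_{ij}$, and expected size $n$. Design expectation is denoted by $E_p$.

No deterministic census tree that depends on $y$ can be recovered for all populations. Indeed, there must be two populations that differ in a single $y_i$ and have different census trees. They give identical data when $i\notin S$. Hence any estimator errs on one of them with probability at least $(1-\pi_i)/2$.

We therefore introduce a random *seed* $\omega$, independent of $S$. Given the frame, a *census tree* $Q^N\in\mathcal Q_L$ is a function of $(y,\omega)$. Given also the design, a *sample tree* $Q^n\in\mathcal Q_L$ is a function of $(S,(y_i)_{i\in S},\omega)$. Their disagreement is measured by

$$\rho=P(Q^n\ne Q^N),\qquad \rho_1=\frac1N\sum_{i\in U}P(\text{unit } i\text{ has different leaves in }Q^n\text{ and }Q^N).$$

Both probabilities refer to the sample and the seed.

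For laws on a finite set, write $\mathrm{TV}$ for total variation distance and $\|\sqrt P-\sqrt{\tilde P}\|_2$ for Hellinger distance. We use a standard form of correlated sampling (see Kleinberg and Tardos 2002; Bun et al. 2023).

*Lemma 1.* Attach independent standard exponential variables $\omega_a$ to the elements of a finite set. For any law $P$, the minimizer of $\omega_a/P(a)$ has law $P$. The minimizers for $P$ and $\tilde P$ differ with probability at most $2\,\mathrm{TV}(P,\tilde P)$.

## 3. COMPLEX SAMPLE DATA

Let $\tilde t(G)=N^{-1}\sum_{i\in G}\delta_iy_i/\pi_i$. Define $\tilde\psi$ by putting $\tilde t$ in place of $t$ in (1).

A good tree may be very unbalanced, so our algorithm does not proceed from the root downward. It uses a decomposition of the kind found in top trees (Alstrup et al. 2005).

**Pieces.** A *piece* is a triple $A=(B,H,s)$ consisting of a box $B$, an optional box $H$ called the *hole*, and an integer $s\ge0$. A *completion* of $A$ is a tree on $B$ with $s$ splits in which, if there is a hole, one marked leaf equals $H$. Only triples that have a completion count as pieces.

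The units of $A$ are those in $B$ but not in $H$, and $m(A)$ and $q(A)$ refer to these units. The *cost* of a completion is the sum of $\psi$ over its unmarked leaves. Let $V(A)$ be the least cost.

**Moves.** Call a split of a completion *eligible* if there is no hole, or if the split is an ancestor of the marked leaf. Removing an eligible split, whose box is $C$, leaves completions of three pieces:

- an upper piece, with box $B$ and hole $C$;
- two lower pieces on the children of $C$, one of which inherits the hole $H$ if there is one.

The split and the three pieces together form a *move*. The units of the three pieces partition those of $A$, and their numbers of splits sum to $s-1$. Any completions of the three pieces fit together into a completion of $A$, and their costs add.

A move is *balanced* if each new piece has at most $s/2$ splits, with one exception: when $A$ has a hole, the new piece without a hole is unrestricted.

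**Grids.** We describe the rest for $\gamma=1$ and $0<\varepsilon\le1$. For other $\gamma$, first divide $y$ by $\gamma$ and $\varepsilon$ by $\gamma^2$. A piece has *level* $j$ if $2^j\le s<2^{j+1}$. Set

$$\varepsilon_j=\frac{\varepsilon}{10(j+1)^2},\qquad g_j=\left\lceil\frac{25\cdot2^{j+1}}{\varepsilon_j^2}\right\rceil,\qquad \beta_j=\left\lceil\log\{2d\,4^{j+1}(g_j+4)^{2d+1}\}\right\rceil .$$

Suppose $A$ has level $j$ and $N_A$ units. Its *grid* for variable $l$ contains the $l$th corner coordinates of $B$ and $H$. If $N_A>0$, it also contains the order statistics of $x_{il}$ over the units of $A$ with ranks $\lceil uN_A/g_j\rceil$, for $u=1,\dots,g_j$. A *grid completion* has all its cuts on the grid.

Let $\mathcal M(A)$ be the set of balanced moves arising from grid completions. This set depends on neither $y$ nor $S$. A move is specified by $2d+1$ grid points, a variable, two numbers of splits, and the side of the hole. Hence $|\mathcal M(A)|\le e^{\beta_j}$.

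For $M\in\mathcal M(A)$, let $W_A(M)$ be the least cost of a grid completion from which $M$ arises. The census algorithm is as follows.

Step 1. Begin with one piece, consisting of the full box, no hole, and $L-1$ splits.

Step 2. For $j=\lfloor\log_2(L-1)\rfloor,\dots,0$, carry out two *rounds*. In the first, apply Step 3 to every current piece of level $j$ that has a hole. In the second, apply it to every current piece of level $j$ that has none.

Step 3. Put $\kappa_A=\varepsilon_j\{m(A)+2^j/L\}$. Draw $M\in\mathcal M(A)$ with probability proportional to

$$\left\{1-\frac{W_A(M)-\min W_A}{\kappa_A}\right\}_+^{2\beta_j}.\tag{2}$$

Record the split of $M$, and replace $A$ by the three pieces of $M$.

Step 4. Assemble the recorded splits into a tree.

Because the moves are balanced, no piece of level $j$ survives the two rounds for $j$. The algorithm therefore makes exactly $L-1$ moves. Rule (2) is a truncated-power variant of the exponential mechanism of McSherry and Talwar (2007). Truncated powers also appear in the replicable learner of Zhang (2026b).

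The sample algorithm is identical, except that it uses values $\tilde W_A$ computed from $\tilde\psi$. We tie the two algorithms together by Lemma 1 in either of two ways.

- The *joint seed* applies the lemma once, to their output laws on $\mathcal Q_L$.
- The *piecewise seed* applies it to each draw (2), with independent exponential variables for each position in the ternary recursion and each possible move there.

Both give the same distribution of $(S,Q^n)$. The census tree does not depend on the design or on $n$.

### 3.1 Conditions

We need one condition on the population and one on the design.

Condition 1. $\mu_2\le\gamma^2$.

Condition 2. All $\pi_i>0$, and for every $z\in\mathbb R^N$,

$$E_p\Big[\Big\{\frac1N\sum_{i\in U}\Big(\frac{\delta_i}{\pi_i}-1\Big)z_i\Big\}^2\Big]\le\frac Dn\cdot\frac1N\sum_{i\in U}z_i^2 .$$

Conditions 2 and 3 of Toth and Eltinge (2011) require $\pi_i^{-1}\le D_1N/n$ and $|\pi_{ij}/(\pi_i\pi_j)-1|\le D_2/n$ for $i\ne j$. Expanding the variance shows that they imply our Condition 2 with $D=D_1+D_2$. Our condition also admits finely stratified random samples with $\pi_i^{-1}\le D_1N/n$, and simple random samples of clusters of bounded size. The design may be informative, and the sampling fraction is unrestricted.

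### 3.2 Preliminary Results on Pieces

Throughout this subsection $\gamma=1$. The first two lemmas bound the error due to the grid and the error due to sampling.

*Lemma 2.* For every piece $A$ of level $j$, the set $\mathcal M(A)$ is nonempty and

$$\min W_A\le V(A)+\varepsilon_j\{3m(A)+2q(A)\}/5 .$$

*Lemma 3.* Let $r_j=\lceil\log_2(g_j+4)\rceil$. Under Condition 2, every fixed piece $A$ of level $j$ satisfies

$$E_p\max_{M\in\mathcal M(A)}|\tilde W_A(M)-W_A(M)|^2\le 2^{j+3}(2r_j)^{2d}\,Dq(A)/n .$$

The next two lemmas turn sampling error into a distance between the laws of the two runs. The second is a Hellinger process inequality of the type studied by Kabanov, Liptser, and Shiryaev (1986).

*Lemma 4.* For a piece $A$ of level $j$, let $\eta_A$ be the Hellinger distance between the census and sample versions of (2). Then

$$\eta_A\le10\beta_j\kappa_A^{-1}\max_M|\tilde W_A(M)-W_A(M)| .$$

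*Lemma 5.* Let $P$ and $\tilde P$ be laws of a finite sequence of finite-valued variables, specified by transition probabilities. Let $\eta_k$ be the Hellinger distance between their transition laws at step $k$, given the past. Then

$$\mathrm{TV}(P,\tilde P)\le6\Big(E_P\sum_k\eta_k^2\Big)^{1/2}.$$

The expectation in Lemma 5 is under $P$ alone. This is what removes the need for an assumption about the sample given the partition.

### 3.3 The Sample Tree

We can now state the main result. Below, $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

*Theorem 1.* Assume Conditions 1 and 2. Let $L\ge2$ and $0<\varepsilon\le\gamma^2$, and put

$$\Gamma=\frac{\gamma(D\mu_2)^{1/2}}{\varepsilon}\Big(\log\frac{e\gamma^2}{\varepsilon}\Big)^{d+1}.$$

(a) For every value of either seed, $R(Q^N)\le R_L^*+\varepsilon$.

(b) With the joint seed, $\rho\le C_d\,\Gamma L/n^{1/2}$.

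(c) With the piecewise seed, $\rho_1\le C_d\,\Gamma(\log 2L)^{d+4}(L/n)^{1/2}$.

*Proof.* By rescaling, take $\gamma=1$. The pieces treated in a round of level $j$ have disjoint units, and together they have fewer than $L$ splits. In each such round, therefore,

$$\sum_Am(A)\le1,\qquad\sum_Aq(A)\le\mu_2\le1,\qquad\#\{A\}\le L/2^j.\tag{3}$$

For (a), follow the sum of $V(A)$ over all current pieces, including those with no splits left. It begins at $R_L^*-\mu_2$ and ends at $R(Q^N)-\mu_2$.

Suppose that a move $M$ replaces $A$ by $A_0,A_1,A_2$. Only moves with positive weight in (2) are drawn, so Lemma 2 gives

$$\sum_{k=0}^2V(A_k)\le W_A(M)\le V(A)+\varepsilon_j\{3m(A)+2q(A)\}/5+\kappa_A .$$

By (3), one round increases the sum by at most $3\varepsilon_j$. The total increase is at most $6\sum_{j\ge0}\varepsilon_j=\pi^2\varepsilon/10<\varepsilon$.

For (b) and (c), write $\Lambda=\log(e/\varepsilon)$. Both $r_j$ and $\beta_j$ are at most $C_d(j+1)\Lambda$. By Lemmas 3 and 4, every fixed piece of level $j$ satisfies

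$$E_p\eta_A^2\le b_j^2\,\frac{2^jDq(A)}{n\{m(A)+2^j/L\}^2},\qquad b_j=\frac{C_d(j+1)^{d+3}\Lambda^{d+1}}{\varepsilon}.\tag{4}$$

Order the moves within each round by their position in the recursion. The earlier moves then determine the next piece by the same rule in both algorithms. Let $P$ be the law of the census sequence of moves, and let $\tilde P_S$ be the law of the sample sequence given $S$.

Since $P$ does not depend on $S$, we may interchange $E_p$ and $E_P$ and apply (4) to each piece visited under $P$. Dropping $m(A)$ from the denominator and using (3), we obtain

$$E_pE_P\sum_A\eta_A^2\le\frac{2D\mu_2L^2}{n}\sum_{j\ge0}2^{-j}b_j^2\le\frac{C_d\Gamma^2L^2}{n}.$$

Lemma 5 and Jensen's inequality give $E_p\mathrm{TV}(P,\tilde P_S)\le C_d\Gamma L/n^{1/2}$. The tree is a function of the sequence of moves, so the same bound holds for the laws of the trees. Lemma 1, applied conditionally on $S$, proves (b).

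Under the piecewise seed, the census piece at a given position is determined by the seeds at earlier positions. Given this piece $A$ and the sample, the two rules choose different moves for $A$ with probability at most $2\eta_A$. Here we use Lemma 1 and the fact that Hellinger distance bounds total variation distance.

A unit has the same leaf in both trees if the two rules agree on every census piece that contains it. Hence

$$\rho_1\le2E_P\sum_Am(A)E_p\eta_A .$$

By (4), each term of level $j$ is at most $b_j\{2^jDq(A)/n\}^{1/2}$. By (3) and the Cauchy–Schwarz inequality, a round contributes at most $b_j(LD\mu_2/n)^{1/2}$. Summing over $j\le\log_2L$ proves (c). ∎

### 3.4 A Lower Bound for All Designs

The next result applies to arbitrary census and sample trees in the sense of Section 2. The design may be tailored to the frame and need not satisfy Condition 2.

*Theorem 2.* Let $\gamma=1$, $L\ge2$, $J=\lfloor L/2\rfloor$, and $K=L+J$. Let $N$ be a multiple of $K$ with $N\ge\max(40n,400^2K)$. There is a frame of $N$ units with the following property.

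Fix any design of expected size $n$, any $0<\varepsilon\le1/400$, and any pair $(Q^N,Q^n)$ such that $E\,R(Q^N)\le R_L^*+\varepsilon$ for all $y\in[-1,1]^N$. Then, for an absolute constant $c_0>0$,

$$\sup_y\rho\ge c_0\min\Big\{1,\frac{L}{\varepsilon n^{1/2}}\Big\},\qquad\sup_y\rho_1\ge c_0\min\Big\{1,\frac{L^{1/2}}{\varepsilon n^{1/2}}\Big\},$$

where the suprema are over $[-1,1]^N$.

The proof embeds many coin-testing problems in one population, in the spirit of Hopkins et al. (2024). Let the first predictor divide $U$ into $K$ consecutive *cells* of equal size, and let the other predictors be constant. Let $z^0$ consist of the first $K$ terms of $-1,0,1,-1,0,1,\dots$. In a cell with a nonzero term, set every $y_i$ equal to that term.

Index the remaining *zero cells* by $b=1,\dots,J$. Call a unit in a zero cell *free* if $\pi_i\le20n/N$, and set $y_i=0$ for the other units in these cells. Put

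$$\sigma=(K/N)^{1/2},\qquad\tau=40\max(\varepsilon,\sigma)\le1/10 .$$

Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[-\tau,\tau]$. Give the free units of cell $b$ independent values $y_i=\pm1$ with mean $\theta_b$. All these draws are independent of $(S,\omega)$.

The following lemma says that a census quantity can be correlated with $\theta$ only if the sample sometimes gets it wrong. Its proof adapts the fingerprinting argument of Dwork et al. (2015).

*Lemma 6.* Let $I\subseteq\{1,\dots,J\}$, and let $n_I$ be the expected number of sampled free units in the cells of $I$. Let $\alpha(y,\omega)$ and $\tilde\alpha(S,(y_i)_{i\in S},\omega)$ take values in a finite subset of $[-1,1]^I$. For the random population above,

$$E\sum_{b\in I}\alpha_b\theta_b\le(35\tau^2n_I^{1/2}+42\tau|I|)\,P(\alpha\ne\tilde\alpha).$$

*Proof of Theorem 2.* We first identify optimal trees for $z^0$. Any $w$ consecutive terms of $z^0$ have a centered sum of squares of at least $(w-1)/2$. This is immediate for $w\le2$. For $w\ge3$, at least $2(w-1)/3$ terms are nonzero and the total is $0$ or $\pm1$. The centered sum of squares is then at least $2(w-1)/3-1/w\ge(w-1)/2$.

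Let $\Pi_Q$ be the projection on $\mathbb R^K$ that averages within the leaves of $Q$. It follows that

$$\|z^0-\Pi_Qz^0\|_2^2\ge(K-L)/2=J/2 .$$

Equality holds for the $2^J$ partitions that join each zero cell to one of its two neighbors.

Write the vector of actual cell means as $z=z^0+v$, where $v$ is supported on the zero cells. Let $a_b(Q)\in[-1,1]$ be the entry of $\Pi_Qz^0$ at zero cell $b$. Up to a term that does not depend on $Q$, the quantity $KR(Q)$ equals

$$\|z-\Pi_Qz\|_2^2=\|z^0-\Pi_Qz^0\|_2^2-2\sum_ba_b(Q)v_b+\|v-\Pi_Qv\|_2^2 .$$

Among the $2^J$ partitions above, the values $a_b=\pm1/2$ can be chosen freely. Consequently, every $Q$ satisfies

$$K\{R(Q)-R_L^*\}\ge\|v\|_1-\|v\|_2^2-2\sum_ba_b(Q)v_b.\tag{5}$$

Let $f_b$ be the fraction of units in cell $b$ that are free. At most $N/20$ units have $\pi_i>20n/N$, and $K\le4J$, so $\sum_bf_b\ge4J/5$. Given $\theta$, the variable $v_b$ has mean $f_b\theta_b$ and variance at most $\sigma^2$. Thus

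$$E\|v\|_1\ge0.4\tau J,\qquad E\|v\|_2^2\le J(\tau^2/3+\sigma^2).$$

Put $\alpha_b=f_ba_b(Q^N)$ and $\tilde\alpha_b=f_ba_b(Q^n)$. Taking expectations in (5) gives

$$E\sum_b\alpha_b\theta_b\ge\frac J2\,(0.4\tau-\tau^2/3-\sigma^2-2\sigma-4\varepsilon)\ge\frac{\tau J}{10}.\tag{6}$$

Apply Lemma 6 with $I=\{1,\dots,J\}$. With (6), it yields

$$\sup_y\rho\ge(350\tau n^{1/2}/J+420)^{-1}.$$

Since $\sigma n^{1/2}/J\le1$ and $J\ge L/3$, this proves the first bound.

Next apply the lemma to each $I=\{b\}$, for which $n_I\le20n/K$. If $\alpha_b\ne\tilde\alpha_b$, then every unit in cell $b$ has different leaves in the two trees. Hence $\sum_bP(\alpha_b\ne\tilde\alpha_b)\le4J\sup_y\rho_1$, and (6) yields

$$\sup_y\rho_1\ge\{1400\tau(20n/K)^{1/2}+1680\}^{-1}.$$

Since $\sigma(n/K)^{1/2}\le1$ and $K\ge L$, the second bound follows. ∎

*Corollary 1.* Fix $d$, $D$, and $\gamma$, and let $n\to\infty$ with $L\ge2$. If $L=o(n^{1/2})$, then the excess error of the census tree and the probability $\rho$ can both be made to tend to zero, uniformly under Conditions 1 and 2. Otherwise there are frames on which no design and no algorithm achieve both limits uniformly over bounded responses.

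*Proof.* For the first claim, take $\varepsilon=\gamma^2(L/n^{1/2})^{1/2}$ in Theorem 1. The second follows from Theorem 2 after rescaling. ∎

Theorem 2 also has a form that does not mention a seed. Given any randomized sample tree, use its marginal law under repeated sampling as the census law. By Lemma 1, $\rho$ is then at most twice the total variation distance between the law of $(S,Q^n)$ and the product of its marginals. Thus, on these frames, an accurate tree can be uniformly asymptotically independent of its sample only if $L=o(n^{1/2})$.

## 4. APPLICATION: INFERENCE AFTER PARTITIONING

The census tree is independent of $S$. Given the seed, its leaves are ordinary fixed domains. Theorem 1 therefore transfers results for fixed domains to the leaves of the sample tree.

Let $h^N$ and $h^n$ be the fitted functions of the two trees. Their values on a leaf $B$ are $t(B)/m(B)$ and $\tilde t(B)/m(B)$, respectively, clipped to $[-\gamma,\gamma]$. Put $\tilde m(B)=N^{-1}\sum_{i\in B}\delta_i/\pi_i$. Following McConville and Toth (2019), define the post-stratified estimator

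$$\tilde\mu(Q)=\sum_{\text{leaves }B}m(B)\,\tilde t(B)/\tilde m(B),\qquad\text{with }0/0=0 .$$

*Corollary 2.* Under Condition 2, the following statements hold.

(a) For any function $\phi$ with values in $[0,1]$, $|E\phi(Q^n,S)-E\phi(Q^N,S)|\le\rho$.

(b) $E\max_{i,j}|E(\delta_i\delta_j\mid Q^n)-\pi_{ij}|\le2\rho$, where $\pi_{ii}=\pi_i$.

(c) $E\,N^{-1}\sum_i\{h^n(\mathbf x_i)-h^N(\mathbf x_i)\}^2\le4\gamma^2\rho_1+2\gamma(LD\mu_2/n)^{1/2}$.

(d) Suppose that all $|y_i|\le\gamma$, and define the difference estimator

$$\tilde\mu_0=\frac1N\sum_{i\in U}h^N(\mathbf x_i)+\frac1N\sum_{i\in S}\frac{y_i-h^N(\mathbf x_i)}{\pi_i}.$$

Then, for every $u>0$,

$$P\{n^{1/2}|\tilde\mu(Q^n)-\tilde\mu_0|>u\}\le\rho+\frac{3\gamma DL}{un^{1/2}}.$$

*Proof.* Part (a) is immediate. For (b), choose the maximizing pair and its sign as functions of the tree, and put $\phi(Q,S)=\pm(\delta_i\delta_j-\pi_{ij})$. Then $|\phi|\le1$ and $E\phi(Q^N,S)=0$, so $E\phi(Q^n,S)\le2\rho$.

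For (c), units whose leaves differ contribute at most $4\gamma^2\rho_1$. The others contribute at most $2\gamma E\sum_B|\tilde t(B)-t(B)|$, where the sum is over census leaves. Condition 2 and the Cauchy–Schwarz inequality finish the bound.

For (d), fix the seed and a nonempty census leaf. Omit $B$ from the notation, and put $\Delta=\tilde t/\tilde m-t/m$. The leaf contributes $(m-\tilde m)\Delta$ to $\tilde\mu(Q^N)-\tilde\mu_0$. Since $|\Delta|\le2\gamma$,

$$m|\Delta|\le|\tilde m\Delta|+2\gamma|\tilde m-m| .$$

The quantity $N\tilde m\Delta$ is a Horvitz–Thompson total of residuals that sum to zero. Condition 2 gives $E_p(\tilde m\Delta)^2\le\gamma^2Dm/n$ and $E_p(\tilde m-m)^2\le Dm/n$. Hence $E_p|(m-\tilde m)\Delta|\le3\gamma D/n$. Sum over the leaves and apply Markov's inequality. ∎

By (a), confidence intervals computed on the fitted leaves have, to within $\rho$, the coverage that they would have if the census leaves had been specified in advance. No part of the sample is held out. Part (b) turns the near independence assumed in Condition 4 of Toth and Eltinge (2011) into a conclusion. Its error is $O(n^{1/2}/k)$ for fixed $\gamma$ and $\varepsilon$, where $k=n/L$. Part (c) bounds the criterion used in their simulation. By (d), when $L=o(n^{1/2})$ the tree-assisted mean is equivalent to first order to a design-unbiased linear estimator.

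### 4.1 Greedy Trees Without a Frame

A simpler construction applies to greedy algorithms, and to predictors observed only in the sample, at the price of logarithmic factors. Suppose that $\mathbf x_i\in\{1,\dots,2^r\}^d$, with $r\ge1$ known. Take any rule that maps a table of the values $m(B)$ and $t(B)$ to a tree in $\mathcal Q_L$. Least squares CART is one example.

Following the binary mechanism of Dwork et al. (2010), add independent $N(0,\lambda^2)$ variables to $m$ and $t$ on every product of dyadic intervals. Obtain the values for other boxes by summing over fixed dyadic decompositions, each with at most $(2r)^d$ terms, and apply the rule. The sample version starts from $\tilde m$ and $\tilde t$.

*Proposition 1.* Assume Condition 2 and $\mu_2\le1$. Given $\rho_0>0$, take $\lambda=\{2(r+1)^dD/n\}^{1/2}/\rho_0$. With the joint seed, $\rho\le\rho_0$. The expected largest perturbation of an entry of the table is at most $C_d\,r^{d+1/2}(D/n)^{1/2}/\rho_0$.

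*Proof.* Let $\mathbf e$ be the vector of sampling errors on dyadic boxes. Each unit lies in $(r+1)^d$ such boxes, so $E_p\|\mathbf e\|_2^2\le2(r+1)^dD/n$. The two Gaussian laws are within total variation distance $\|\mathbf e\|_2/(2\lambda)$, and Lemma 1 gives the first claim. The table has at most $2\cdot4^{rd}$ Gaussian perturbations, each with variance at most $(2r)^d\lambda^2$. The usual bound on a Gaussian maximum gives the second claim. ∎

## 5. DISCUSSION

A nearly optimal regression tree can be treated as a census parameter. A survey can recover it exactly, for every population, when the average leaf holds many more than $n^{1/2}$ sampled units. In this worst-case sense, all designs with bounded $D$ attain the best possible threshold. Two such surveys of the same population, with different designs but the same seed, will usually report the same tree.

The values $W_A$ can be computed by dynamic programming over grid pieces, recursing on the root split, much as in the work of Donoho (1997). For fixed $d$, the piecewise version therefore needs a number of arithmetic operations that is polynomial in $N$, $L$, and $\gamma^2/\varepsilon$. The joint seed requires enumeration of trees. It is not needed for inference, because both seeds give the same law of $(S,Q^n)$. The constants and the degree of the polynomial grow quickly with $d$, and we have not studied performance at practical sample sizes.

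Several questions remain. The bounds on $\rho$ differ by a power of $\log(1/\varepsilon)$, and those on $\rho_1$ also differ by a power of $\log L$. Theorem 2 holds the algorithm to the same number of leaves as its benchmark, and we have not determined the gain from allowing more. Finally, some prior information about the predictors is needed for exact agreement, because thresholds on the whole real line cannot be learned replicably (Bun et al. 2023). Without a frame or a finite range, a natural target would be the quantile ranks of the census cuts.

## APPENDIX A: PROOFS OF THE LEMMAS

### Proof of Lemma 1

The variable $\omega_a/P(a)$ is exponential with rate $P(a)$, and is taken to be infinite if $P(a)=0$. This gives the first claim. If $P(a)\tilde P(a)>0$, both minimizers equal $a$ with probability

$$\Big[\sum_b\max\Big\{\frac{P(b)}{P(a)},\frac{\tilde P(b)}{\tilde P(a)}\Big\}\Big]^{-1}\ge\frac{\min\{P(a),\tilde P(a)\}}{1+\mathrm{TV}(P,\tilde P)}.$$

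Summing over $a$ gives an agreement probability of at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

### Proof of Lemma 2

Every completion with $s\ge1$ gives rise to a balanced move. To find one, remove the deepest eligible split whose subtree contains more than $s/2$ splits. The upper piece has fewer than $s/2$ splits. Each lower piece subject to the restriction is either a leaf or is rooted at a deeper eligible split, so it has at most $s/2$ splits. Therefore $\min W_A$ is the least cost of a grid completion.

Take a completion of cost $V(A)$, and round every cut down to the grid. Rounding is monotone and fixes the corners of $B$ and $H$. The result is a grid completion, and the units of $A$ still lie in its unmarked leaves.

If $c$ is rounded to $c'$, then $(c',c]$ contains no grid point. At most $N_A/g_j$ units of $A$ have their coordinate in this interval. A unit that lies in none of these $s$ intervals follows the same path in both trees. Thus the units that change leaves form at most a fraction $f=s/g_j\le\varepsilon_j^2/25$ of the units of $A$.

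Keep the original fitted value $w$ on each leaf. The summand $w^2-2wy_i$ of a unit that moves changes by at most $1+4|y_i|$. By the Cauchy–Schwarz inequality, the cost rises by at most

$$fm(A)+4\{fm(A)q(A)\}^{1/2}\le f^{1/2}\{3m(A)+2q(A)\}.\qquad∎$$

### Proof of Lemma 3

Write $r=r_j$ and $e(G)=\tilde t(G)-t(G)$. The grid divides each side of $B$ into at most $2^r$ intervals. Add empty intervals to make the number exactly $2^r$, and form dyadic ranges of these intervals. For each product of dyadic ranges, let $G$ be the set of units of $A$ that it contains.

Each unit of $A$ lies in $(r+1)^d$ of these products. Condition 2 gives

$$E_p\sum_Ge(G)^2\le(r+1)^dDq(A)/n .$$

Every range of intervals is a disjoint union of at most $2r$ dyadic ranges. Each unmarked leaf of a grid completion is therefore a disjoint union of at most $(2r)^d$ nonempty sets $G$. No product is used by two leaves, and there are at most $s+1\le2^{j+1}$ leaves.

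Since $|\tilde\psi-\psi|\le2|e|$, the sample and census costs of every grid completion differ by at most

$$2\Big\{2^{j+1}(2r)^d\sum_Ge(G)^2\Big\}^{1/2}.$$

The same bound holds for the minima that define $\tilde W_A(M)$ and $W_A(M)$. Square it, take expectations, and use $r+1\le2r$. ∎

### Proof of Lemma 4

Write $\beta=\beta_j$ and $\Delta=\max|\tilde W_A-W_A|$. Let $u_0(M)$ and $u_1(M)$ be the census and sample versions of the positive part in (2), before it is raised to a power. Each has maximum 1, and $|u_0-u_1|\le2\Delta/\kappa_A$.

Put $v_k=u_k^\beta$, so that $\|v_k\|_2\ge1$. Since $|\mathcal M(A)|\le e^\beta$, Hölder's inequality gives

$$\sum_Mu_k(M)^{2\beta-2}\le e\|v_k\|_2^{2-2/\beta}\le e\|v_k\|_2^2 .$$

The mean value theorem gives $|v_0-v_1|\le(2\beta\Delta/\kappa_A)\max(u_0,u_1)^{\beta-1}$. Consequently,

$$\|v_0-v_1\|_2\le(2\beta\Delta/\kappa_A)(2e)^{1/2}\max_k\|v_k\|_2 .$$

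Finally,

$$\eta_A=\Big\|\frac{v_0}{\|v_0\|_2}-\frac{v_1}{\|v_1\|_2}\Big\|_2\le\frac{2\|v_0-v_1\|_2}{\max_k\|v_k\|_2}\le\frac{10\beta\Delta}{\kappa_A}.\qquad∎$$

### Proof of Lemma 5

Work under $P$, and put $T=E_P\sum_k\eta_k^2$. We may assume $T\le1$. Let $\zeta_k$ be the square root of the ratio of the $\tilde P$ and $P$ transition probabilities at step $k$. Given the past,

$$E(\zeta_k-1)=-\eta_k^2/2,\qquad E(\zeta_k-1)^2\le\eta_k^2 .$$

Let $Z_k=\zeta_1\cdots\zeta_k$, with $Z_0=1$ and final value $Z$. Let $Z^*$ be the final value of this process when it is stopped on first reaching $[2,\infty)$.

The stopped increments are $Z_{k-1}(\zeta_k-1)$, with $Z_{k-1}<2$. Their martingale part has variance at most $4T$. Their conditional means have a total absolute value whose expectation is at most $T$. Hence $E|Z^*-1|\le2T^{1/2}+T\le3T^{1/2}$.

Whether or not the process is stopped, $(1-Z^2)_+\le2|Z^*-1|$. The result follows because $\mathrm{TV}(P,\tilde P)=E_P(1-Z^2)_+$. ∎

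### Proof of Lemma 6

Fix $\omega$. Define

$$p_a(\theta)=P(\tilde\alpha=a\mid\theta),\qquad u(\theta)=1-\max_ap_a(\theta),\qquad r(\theta)=P(\alpha\ne\tilde\alpha\mid\theta).$$

We first show that $u\le5r$. Condition on $\theta$, and form $y'$ from $y$ by redrawing all free values outside $S$. The pairs $(S,y)$ and $(S,y')$ have the same law and give the same $\tilde\alpha$. Therefore $P\{\alpha(y)\ne\alpha(y')\}\le2r$.

For a set $G$ of free units, let $\chi_G(y)$ be the product of their standardized values. These functions form an orthonormal basis, and

$$E\chi_G(y)\chi_{G'}(y')=1\{G=G'\}\,P(G\subseteq S).$$

For nonempty $G$, we have $P(G\subseteq S)\le20n/N\le1/2$. Put $p_a^*=P(\alpha=a\mid\theta)$. Expanding each indicator $1\{\alpha=a\}$ in this basis gives

$$P\{\alpha(y)=\alpha(y')\}\le\sum_a\Big\{(p_a^*)^2+\tfrac12p_a^*(1-p_a^*)\Big\}\le\tfrac12\big(1+\max_ap_a^*\big).$$

Thus $1-\max_ap_a^*\le4r$, and hence $u\le5r$.

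Next choose a continuously differentiable function $\varphi$ that equals 0 on $[0,1/2]$, equals 1 on $[3/4,1]$, and satisfies $0\le\varphi'\le6$. Put

$$F(\theta)=\sum_a\varphi\{p_a(\theta)\}\,a .$$

At most one term is nonzero. Considering $u\le1/4$ and $u>1/4$ separately shows that

$$|E(\tilde\alpha_b\mid\theta)-F_b(\theta)|\le8u(\theta).\tag{A.1}$$

Each $p_a$ is a polynomial in $\theta$. Its derivatives are $\partial_bp_a=E(1\{\tilde\alpha=a\}\xi_b\mid\theta)$, where $\xi_b$ is the sum of $(y_i-\theta_b)/(1-\theta_b^2)$ over the sampled free units of cell $b$. Put $w_b=(\tau^2-\theta_b^2)/2$. Integration by parts gives

$$E\sum_{b\in I}\theta_bF_b=E\sum_{b\in I}w_b\,\partial_bF_b=E\sum_a\varphi'(p_a)\,E\Big(1\{\tilde\alpha=a\}\sum_{b\in I}w_ba_b\xi_b\,\Big|\,\theta\Big).$$

For fixed $a$ and $\theta$, the innermost sum has mean zero and variance at most $\tau^4n_I/\{4(1-\tau^2)\}$. An indicator has standard deviation at most $1/2$. Also, $\sum_a\varphi'(p_a)\le6\cdot1\{u>1/4\}\le24u$. Since $\tau\le1/10$, the last display is at most $7\tau^2n_I^{1/2}Eu$.

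Combining this with (A.1), we obtain

$$E\sum_{b\in I}\alpha_b\theta_b\le(7\tau^2n_I^{1/2}+8\tau|I|)\,Eu+2\tau|I|\,Er .$$

Use $u\le5r$ and average over $\omega$. ∎
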